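# Zero-Error Certified Robustness for Top-*k* Predictions via Gaussian Smoothing in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian smoothing gives any classifier a certified $\ell_2$ radius for its top-1 or top-$k$ predictions. However, the smoothed classifier cannot be evaluated exactly, and its certificates are statistical statements that are false with positive probability. We show that both defects can be removed at polynomial cost. From a random seed and black-box access to a base classifier, we build a deterministic classifier and a deterministic certifier. For every fixed accuracy, both run in time polynomial in the dimension. Every certificate is correct, for *every* seed and every base classifier. With high probability over the seed, the certified radius is at least the tight Gaussian top-$k$ radius, up to an arbitrarily small slack in the label probabilities. The main step is a sparse substitute for the Gaussian distribution whose behavior on a whole ball is controlled by a quartic polynomial computed at the center.

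## 1 Introduction

Small perturbations of an input can change the prediction of a classifier (Szegedy et al., 2014). Certified defenses prove that this does not happen within some radius, and they come in two kinds. Deterministic defenses, such as convex relaxations and Lipschitz networks, produce certificates that are always true, but they depend on the architecture of the classifier. Randomized smoothing applies to any classifier. With Gaussian noise, its tight $\ell_2$ radius was found by Cohen et al. (2019) for top-1 predictions and by Jia et al. (2020) for top-$k$ predictions.

These radii depend on label probabilities that cannot be computed exactly, so both works estimate them by sampling. The resulting certificates are sometimes false, and an attacker who controls the random numbers can falsify them (Dahiya et al., 2024). Freezing the noise vectors does not help, because two nearby inputs then query the base classifier at disjoint sets of points. Levine & Feizi (2021) removed the error for $\ell_1$ perturbations. For $\ell_2$, the published error-free black-box methods that we know either take exponential time or pass through $\ell_1$, which loses a factor $\sqrt d$ in dimension $d$.

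This leaves a basic question: does the strength of Gaussian smoothing depend on allowing false certificates? We prove that, up to polynomial running time, it does not. The difficulty is that the certifier must prove a statement about every point of a $d$-dimensional ball, in polynomial time, while assuming nothing about the seed.

We make the following contributions.

- **Theory.** We obtain the Gaussian radius for top-$k$ predictions with zero error, for a classifier that can be evaluated exactly. The same method certifies top-$k$ rankings.
- **Algorithm.** We give deterministic prediction and certification algorithms. For fixed accuracy and confidence they make $O(d^6)$ queries.

The result is theoretical. Its constants are far too large for deployment, and we report no experiments.

## 2 Zero-Error Certified Radius for Top-$k$ Predictions

Let $f:\mathbb R^d\to\{1,\dots,c\}$ be a measurable base classifier. Let $p_i(x)$ be the probability that $f$ assigns label $i$ to a sample from $\mathcal N(x,\sigma^2I)$. We write $\|\cdot\|$ for the $\ell_2$ norm and $\Phi$ for the standard Gaussian distribution function. We set $\Phi^{-1}(p)=-\infty$ for $p\le0$ and $\Phi^{-1}(p)=\infty$ for $p\ge1$. Running times refer to exact real arithmetic with elementary functions and $\Phi$, the model in which smoothing certificates are usually stated.

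Our first theorem replaces $\mathcal N(x,\sigma^2I)$ by a distribution with polynomial support.

**Theorem 1 (Zero-Error Gaussian Smoothing).** *Let $\sigma>0$ and $\varepsilon,\alpha\in(0,1/2]$. There are a random seed $\omega$ and deterministic algorithms that, given $\omega$ and $x\in\mathbb R^d$, compute a probability distribution $\nu_x$ on at most $C(\varepsilon)d^6\ln(1/\alpha)$ points of $\mathbb R^d$ and run a test* CHECK$(x)$. *Drawing the seed and running the algorithms take time $C(\varepsilon)\,\mathrm{poly}(d,\ln(1/\alpha))$. Moreover:*

1. *(Soundness.) For every value of $\omega$, every $x$ that* CHECK *accepts, every $U\subseteq\mathbb R^d$ and every $\delta$ with $\|\delta\|\le4\sigma\sqrt{\ln(1/\varepsilon)}$,*
$$\Phi\Big(\Phi^{-1}(\nu_x(U)-\varepsilon)-\tfrac{\|\delta\|}{\sigma}\Big)\le\nu_{x+\delta}(U)\le\Phi\Big(\Phi^{-1}(\nu_x(U)+\varepsilon)+\tfrac{\|\delta\|}{\sigma}\Big).\tag{1}$$
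2. *(Completeness.) For every $x$ and measurable $U$, with probability at least $1-\alpha$ over $\omega$,* CHECK *accepts $x$ and $|\nu_x(U)-\mathcal N(x,\sigma^2I)(U)|\le\varepsilon$.*

*Proof.* See Appendix A. ∎

Put $q_i(x)=\nu_x(f^{-1}(i))$. Our classifier $g_k(x)$ returns the $k<c$ labels with the largest $q_i(x)$, breaking ties by index. It is defined and exactly computable at every input, whether or not CHECK accepts.

Fix a label $l$. For a probability vector $p$, take the $k$ largest entries other than $p_l$, and let $p_{[t]}$ be the sum of the $t$ smallest of these. For a slack $\eta\ge0$, define
$$R_l^\eta(p)=\sigma\sup\Big\{\rho\ge0:\ \Phi(\Phi^{-1}(p_l-\eta)-\rho)>\min_{1\le t\le k}\frac{\Phi(\Phi^{-1}(p_{[t]}+\eta)+\rho)}{t}\Big\},\tag{2}$$
with $\sup\emptyset=0$. When positive, $R_l^0(p(x))$ is the radius of Jia et al. (2020), evaluated at the exact Gaussian label probabilities. By continuity, $R_l^\eta(p)$ increases to $R_l^0(p)$ as $\eta\downarrow0$.

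**Theorem 2 (Zero-Error Radius for Top-$k$ Predictions).** *Suppose also that $\varepsilon\le1/k$.*

1. *For every seed, every $f$ and every accepted $x$, we have $l\in g_k(x+\delta)$ whenever $\|\delta\|<R_l^\varepsilon(q(x))$. If $q_{(1)}\ge q_{(2)}\ge\cdots$ are the sorted entries of $q(x)$, then the ordered list of the top $k$ labels is unchanged whenever*
$$\|\delta\|<\frac\sigma2\min_{i\le k}\big[\Phi^{-1}(q_{(i)}-\varepsilon)-\Phi^{-1}(q_{(i+1)}+\varepsilon)\big].$$
2. *For every $f$ and $x$, with probability at least $1-c\alpha$, the input $x$ is accepted and $R_l^\varepsilon(q(x))\ge R_l^{(k+1)\varepsilon}(p(x))$ for all $l$.*

*Proof.* See Appendix B. ∎

Some remarks help to interpret the theorems.

- Soundness holds if an attacker chooses the seed, if $f$ is trained on the seed, and if inputs are chosen adaptively. A bad seed can cost accuracy or radius, but it cannot cause a false certificate.
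- Randomness is necessary for completeness. With a fixed seed, the queries at $x$ form a null set, and changing $f$ there does not change $p(x)$.
- Fix $f$, and suppose that inputs have $B$ bits per coordinate. Taking $\alpha=\alpha'2^{-Bd}/c$ makes one seed complete at all inputs simultaneously, with probability at least $1-\alpha'$. The cost remains polynomial.
- Since (1) holds for every set $U$, any certificate that uses only the Gaussian Neyman–Pearson bound in this range of radii has a zero-error version with slack $\varepsilon$.
- Our proof gives $C(\varepsilon)=\exp\exp(\varepsilon^{-O(1)})$. The time is therefore polynomial even when $\varepsilon$ tends to zero slowly with $d$.

## 3 Prediction and Certification

We first describe a *tree*, which is a sparse substitute for $\mathcal N(x,I)$. A tree can be controlled under perturbations whose norm is a small constant independent of $d$. We then combine many trees to reach the full radius.

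Throughout, $C$ denotes absolute constants. We set $a=\lceil\varepsilon^{-C_0}\rceil$ for a sufficiently large absolute constant $C_0$, and use without comment inequalities that hold for all large $a$. By padding inputs with zeros and discarding the extra coordinates of queries, we assume $d=64^D$ with $D\ge1$.

### 3.1 A single tree

Take the complete 64-ary tree whose leaves are the $d$ coordinates. The root has depth $0$. At depth $j$ we use the parameters
$$n=a+j,\qquad L=n^{0.6},\qquad T=n^{0.9},\qquad W=n^{1.1},\qquad\gamma=n^{-2}.$$
We omit the subscript $j$ when it is clear.

**Weight function:** Let $\varphi_W$ be the density of $\mathcal N(0,W)$. Let $\chi$ be the convolution of $t\mapsto\max(-T,\min(t,2L))$ with $\frac{35}{32}(1-t^2)_+^3$. Put
$$F(t)=-10L+\chi(t)+\ln\varphi_W(\chi(t)),\qquad\tau=e^{-10L-T}\varphi_W(T).$$
Then $F(t)=\ln\tau$ for $t\le-T-1$. Since $F'=\chi'(1-\chi/W)$, we have
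$$0\le F'\le1.01,\qquad|F''|,|F'''|\le C,\qquad\tau\le e^F\le e^{-8L}.\tag{3}$$

**Seed:** The seed of a tree has three independent parts.

- A uniformly random orthogonal matrix $O$.
- For each leaf, an independent Poisson process of points $(\zeta,\xi)$ in $[0,3\Lambda)\times[-T-2,\Lambda^2/2-T-2]$, where $\Lambda=e^{T_D}$. Its intensity is $(2\pi)^{-1/2}e^{10L-\xi}$. If it has more than $e^{3T}$ points, we discard them all. We number the points in random order and repeat them with period $3\Lambda$ in $\zeta$. The resulting points are the *atoms* of the leaf.
- For each internal node $v$, an independent hash function $\xi_v$ with values in $[0,800L]$. An atom of $v$ is a tuple $z=(z_1,\dots,z_{64})$ of atoms of its children, and $\xi_v(z)$ depends on the numbers of the leaf points in $z$. The hash values are $K$-wise independent, where $K=\lceil e^{192T_{j+1}}\rceil$, and have density proportional to $e^{-\xi}$.

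To implement the hash, encode the leaf numbers as an integer $y$, and compute $\sum_{r<K}\theta_ry^r\bmod1$ with independent uniform $\theta_r\in[0,1)$. A nonsingular integer Vandermonde matrix preserves uniform measure on the torus, so these values are $K$-wise independent and uniform. Then apply the inverse distribution function. We have $K\le C(\varepsilon)d$, so these integers have polynomial length.

**Evaluation:** Given $x$, each atom receives a *priority*
$$t_v(z)=\begin{cases}\xi-\frac12(\zeta-(Ox)_i)^2&\text{at leaf }i,\\[2pt]10L+\xi_v(z)+\sum_{i=1}^{64}\ln w_{v_i}(z_i)&\text{at a node with children }v_1,\dots,v_{64},\end{cases}$$
where
$$h_v(z)=F(t_v(z)),\qquad N_v=\sum_z\big(e^{h_v(z)}-\tau\big),\qquad w_v(z)=\frac{e^{h_v(z)}}{N_v}.\tag{4}$$
The *list* of $v$ is $Z_v=\{z:t_v(z)>-T-2\}$. Atoms outside it contribute nothing to $N_v$. Lemma 1 in Appendix C shows that $|Z_v|\le e^{3T}$ and that $Z_v$ consists of tuples of listed atoms. Evaluation therefore takes time $C(\varepsilon)\mathrm{poly}(d)$ for every seed.

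If some $N_v<1/4$, the tree *aborts*, and its output $Q_x$ is the point mass on a special atom located at $0$. Otherwise $Q_x$ is the distribution on root atoms given by
$$Q_x(z)\propto\big(e^{h_{\rm root}(z)/4}-\tau_0^{1/4}\big)^4.$$
The *location* of a root atom is $O^\top(\zeta_1,\dots,\zeta_d)$. Atoms and locations are fixed by the seed. Only their weights depend on $x$.

We call the tree *regular at $x$* if every node satisfies
$$|N_v-1|\le300\gamma,\qquad|Z_v|\,\tau\le\gamma,\qquad\sum_{z\in Z_v:\,|t_v(z)|>L}e^{h_v(z)}\le\gamma.\tag{5}$$

The next proposition is the source of soundness. We identify homogeneous polynomials with symmetric tensors, and $\|\cdot\|_F$ is the Frobenius norm.

**Proposition 1.** *Fix any seed and any $x$ at which the tree is regular. In time $C(\varepsilon)\mathrm{poly}(d)$ one can compute linear forms $u\mapsto s_u(z)$, for $z$ in the support of $Q_x$, and a quartic form $P$ such that, for all $u\in\mathbb R^d$,*
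$$\Big\|\sqrt{Q_{x+u}}-\sqrt{Q_x}\,\big(1+\tfrac12s_u\big)\Big\|^2+\sum_zQ_x(z)s_u(z)^4\le C\,P(u).\tag{6}$$
*With $V(u)=\sum_zQ_x(z)s_u(z)^2$, we also have $\|V\|_F,\|P\|_F\le e^ad^3$.*

*Proof.* See Appendix C. ∎

Set $s=0$ and $V=P=0$ when the tree is not regular at $x$. For a random seed, the forms are bounded on average, independently of the dimension.

**Proposition 2.** *Fix $x$ and draw the seed at random.*

1. *The tree is regular at $x$ with probability at least $1-e^{-10a}$.*
2. *Averaged over the seed, the location of a sample from $Q_x$ is within total variation distance $e^{-10a}$ of $\mathcal N(x,I)$.*
3. *$\mathbb EV(u)\le(1+Ca^{-0.1})\|u\|^2$, and $\mathbb EP(u)=\lambda_0\|u\|^4$ for some $\lambda_0\le e^a$.*

*Proof.* See Appendix D. ∎

The parameters balance two requirements. Depth $j$ inflates $V$ by a factor $1+O(1/W_j)$, so $\sum_j1/W_j$ must be small. On the other hand, a node at depth $j$ typically sees a perturbation of size $8^{-j}\|u\|$. Lists of size $e^{o(j)}$ are short enough for fourth moments to control all their entries.

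### 3.2 Prediction

Let $m=\lceil e^{3a}\rceil$, and let $M$ be the smallest perfect square that is at least $e^{20a}d^6\ln(1/\alpha)$. The seed $\omega$ consists of $M$ independent trees $Q^1,\dots,Q^M$.

The explicit Margulis–Gabber–Galil graph on $M$ vertices is 8-regular, and its nontrivial eigenvalues have absolute value at most $5\sqrt2$ (Hoory et al., 2006, Section 8). A power of it is a graph $\mathcal G$ of degree $m^{O(1)}$ whose transition matrix has nontrivial eigenvalues of absolute value at most $m^{-3}$.

Put $\hat x=x/(\sigma\sqrt m)$. Draw a stationary walk $b_1,\dots,b_m$ on $\mathcal G$, and then independent atoms $z_r\sim Q^{b_r}_{\hat x}$. We define $\nu_x$ as the law of
$$\frac{\sigma}{\sqrt m}\sum_{r=1}^m\operatorname{location}(z_r).\tag{7}$$

> **Algorithm 1: PREDICT**
> 1. Evaluate the $M$ trees at $\hat x$.
> 2. List $\nu_x$ by enumerating all walks and all choices of atoms.
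> 3. Query $f$ on the support of $\nu_x$, compute $q(x)$, and return its top $k$ labels.

### 3.3 Certification

Let $\bar V$ and $\bar P$ be the averages of the forms $V$ and $P$ of the $M$ trees at $\hat x$. Let $J$ be the tensor of $\|u\|^4$, and put $\bar\lambda=\langle\bar P,J\rangle/\|J\|_F^2$. CHECK accepts $x$ if:

- **(a)** at most a fraction $m^{-2}$ of the trees are irregular at $\hat x$;
- **(b)** the largest eigenvalue of $\bar V$ is at most $1+a^{-1/20}$;
- **(c)** $\bar\lambda+\|\bar P-\bar\lambda J\|_F\le2e^a$.

By Cauchy–Schwarz, (c) proves that $\bar P(u)\le2e^a\|u\|^4$ for all $u$.

> **Algorithm 2: CERTIFY**
> 1. If CHECK rejects $x$, return ABSTAIN.
> 2. Compute $q(x)$ as in PREDICT.
> 3. Return $R_l^\varepsilon(q(x))$, approximated from below by bisection to any desired precision.

## 4 Related Work

### 4.1 Probabilistic certificates

Randomized smoothing began as an empirical defense (Cao & Gong, 2017), and Lecuyer et al. (2019) gave its first guarantee. Cohen et al. (2019) and Jia et al. (2020) derived the tight Gaussian radii. Our deduction of Theorem 2 from (1) is the counting argument of Jia et al. Yang et al. (2020) treated other noise distributions and norms. Zargarbashi et al. (2026) lower the cost of certification by accepting marginal guarantees. These methods all allow a positive probability of error. Voráček & Hein (2023) study errors caused by floating-point arithmetic, a separate issue that we do not address.

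### 4.2 Deterministic certificates

Convex relaxations (Wong & Kolter, 2018) and Lipschitz networks (Anil et al., 2019) are always sound, but they need access to the structure of the model. Levine & Feizi (2021) gave deterministic black-box smoothing for $\ell_1$ on quantized inputs. Their proof uses a union bound over coordinates, which does not give the Gaussian $\ell_2$ radius. Kao et al. (2020) obtain deterministic $\ell_2$ certificates at a cost exponential in the dimension of the space that they smooth.

### 4.3 Techniques

We borrow several ideas. Shared random priorities come from min-hashing and priority sampling (Broder, 1997; Duffield et al., 2007). The leaves use the Poisson representation of a distribution (Maddison et al., 2014; Li & El Gamal, 2018). Merging and resampling on a tree is the scheme of divide-and-conquer sequential Monte Carlo (Lindsten et al., 2017). Kindler et al. (2008) used smooth product densities to obtain rounding schemes with dimension-free $\ell_2$ sensitivity.

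The passage from (6) to (1) is a quantitative form of local asymptotic normality (Le Cam, 1986; see also Dong et al., 2022), combined with expander walks (Ajtai et al., 1987). Certifying fourth moments through an empirical moment tensor is familiar from work on sums of squares (Barak et al., 2012). Our contribution is the depth-dependent design and the deterministic bound (6), which make the construction verifiable from a single point.

## 5 Conclusion

We showed that the Gaussian radius for top-$k$ predictions can be certified with zero error, in polynomial time, for an exactly computable classifier built from any base classifier. Randomness is needed only to make the radius large. Three questions remain open: 1) whether the dependence on $\varepsilon$ can be made practical, 2) what the optimal exponent of $d$ is, and 3) whether one can explicitly construct a seed that is accepted at every input.

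## References

- M. Ajtai, J. Komlós, E. Szemerédi. Deterministic simulation in LOGSPACE. *STOC*, 1987.
- C. Anil, J. Lucas, R. Grosse. Sorting out Lipschitz function approximation. *ICML*, 2019.
- B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer, Y. Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. *STOC*, 2012.
- A. Broder. On the resemblance and containment of documents. *Compression and Complexity of Sequences*, 1997.
- X. Cao, N. Z. Gong. Mitigating evasion attacks to deep neural networks via region-based classification. *ACSAC*, 2017.
- J. Cohen, E. Rosenfeld, J. Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.
- P. Dahiya, I. Shumailov, R. Anderson. Machine learning needs better randomness standards: Randomised smoothing and PRNG-based attacks. *USENIX Security*, 2024.
- J. Dong, A. Roth, W. Su. Gaussian differential privacy. *J. R. Stat. Soc. B*, 2022.
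- N. Duffield, C. Lund, M. Thorup. Priority sampling for estimation of arbitrary subset sums. *J. ACM*, 2007.
- S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. *Bull. AMS*, 2006.
- J. Jia, X. Cao, B. Wang, N. Z. Gong. Certified robustness for top-$k$ predictions against adversarial perturbations via randomized smoothing. *ICLR*, 2020.
- C.-C. Kao et al. Deterministic certification to adversarial attacks via Bernstein polynomial approximation. arXiv:2011.14085, 2020.
- G. Kindler, R. O'Donnell, A. Rao, A. Wigderson. Spherical cubes and rounding in high dimensions. *FOCS*, 2008.
- L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.
- M. Lecuyer, V. Atlidakis, R. Geambasu, D. Hsu, S. Jana. Certified robustness to adversarial examples with differential privacy. *IEEE S&P*, 2019.
- A. Levine, S. Feizi. Improved, deterministic smoothing for $\ell_1$ certified robustness. *ICML*, 2021.
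- C. T. Li, A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 2018.
- F. Lindsten et al. Divide-and-conquer with sequential Monte Carlo. *J. Comput. Graph. Stat.*, 2017.
- C. Maddison, D. Tarlow, T. Minka. A\* sampling. *NeurIPS*, 2014.
- C. Szegedy et al. Intriguing properties of neural networks. *ICLR*, 2014.
- V. Voráček, M. Hein. Sound randomized smoothing in floating-point arithmetic. *ICLR*, 2023.
- E. Wong, J. Z. Kolter. Provable defenses against adversarial examples via the convex outer adversarial polytope. *ICML*, 2018.
- G. Yang, T. Duan, J. E. Hu, H. Salman, I. Razenshteyn, J. Li. Randomized smoothing of all shapes and sizes. *ICML*, 2020.
- S. H. Zargarbashi, M. S. Akhondzadeh, A. Bojchevski. Should we pay this much for robustness? Efficient proxy certificates with marginal guarantees. arXiv:2611.08035, 2026.

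## Appendix A: Proof of Theorem 1

There are $M\,m^{O(m)}$ walks, and each has at most $e^{3T_0m}$ choices of atoms. This gives the bounds on support and running time.

### A.1 Soundness

Fix a seed, an accepted $x$, and $\delta$ with $\rho=\|\delta\|/\sigma\le4\sqrt{\ln(1/\varepsilon)}\le a$. Put $u=\delta/(\sigma\sqrt m)$, so that $\|u\|^2=\rho^2/m$.

For distributions $\mu,\mu'$ and real $\theta$, define the Hellinger transform
$$H_\theta(\mu,\mu')=\sum\mu^{1/2-\mathrm i\theta}\,\mu'^{\,1/2+\mathrm i\theta},$$
where the sum is over the common support. It has modulus at most 1 and is multiplicative over products. For $\lambda>0$ we have $\min(\lambda y,y')=\sqrt{\lambda yy'}\,e^{-|\ln(y'/(\lambda y))|/2}$. The characteristic function of the Cauchy distribution therefore gives
$$\sum\min(\lambda\mu,\mu')=\sqrt\lambda\int H_\theta(\mu,\mu')\,\lambda^{-\mathrm i\theta}\frac{d\theta}{2\pi(\theta^2+1/4)}.\tag{8}$$
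The same identity holds for densities. For $\mathcal N(0,1)$ and $\mathcal N(r,1)$, the transform is $e^{-(1+4\theta^2)r^2/8}$.

**One random tree:** Let $\mu(b,z)=Q^b_{\hat x}(z)/M$ and $\mu'(b,z)=Q^b_{\hat x+u}(z)/M$. Let $s(b,z)$ be the value $s_u(z)$ for tree $b$. By (6), (a) and (c),
$$\big\|\sqrt{\mu'}-\sqrt\mu\,(1+s/2)\big\|^2+\mathbb E_\mu s^4\le\frac{2+Ce^a\rho^4}{m^2}\le m^{-8/5}.\tag{9}$$
By (b), the number $r=(m\,\mathbb E_\mu s^2)^{1/2}$ satisfies $r\le(1+a^{-1/20})\rho$.

Let $X=\sqrt{\mu'/\mu}-1$ on the support of $\mu$. In $L^2(\mu)$, inequality (9) bounds the norm of $X-s/2$ by $m^{-4/5}$ and the norm of $s$ by $m^{-2/5}$. It follows from (9) that
$$\mathbb E_\mu X^2=\frac{r^2}{4m}+O(m^{-6/5}),\qquad\mathbb E_\mu X=-\tfrac12\big\|\sqrt{\mu'}-\sqrt\mu\big\|^2=-\frac{r^2}{8m}+O(m^{-6/5}).$$
Separating the cases $|X|\le|s|$ and $|X|>|s|$ gives
$$\mathbb E_\mu\min(X^2,|X|^3)\le\mathbb E_\mu|s|^3+4\,\mathbb E_\mu(X-s/2)^2=O(m^{-6/5}).$$

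For $X\ge-1$, the function $(1+X)^{1+2\mathrm i\theta}$ differs from its quadratic Taylor polynomial by at most $C(1+|\theta|)^3\min(X^2,|X|^3)$. This follows from Taylor's theorem when $|X|\le1/2$, and by bounding each term otherwise. Hence
$$H_\theta(\mu,\mu')=\mathbb E_\mu(1+X)^{1+2\mathrm i\theta}=1-\frac{(1+4\theta^2)r^2}{8m}+O\big((1+|\theta|)^3m^{-6/5}\big).\tag{10}$$

**The walk:** Let $\tilde\nu$ and $\tilde\nu'$ be the laws of $(b_1,z_1,\dots,b_m,z_m)$ at $x$ and at $x+\delta$. Then
$$H_\theta(\tilde\nu,\tilde\nu')=\mathbb E\prod_{i=1}^m\phi(b_i),\qquad\text{where }\phi(b)=H_\theta(Q^b_{\hat x},Q^b_{\hat x+u}).$$
The function $\phi$ has modulus at most 1 and mean $H_\theta(\mu,\mu')$. Write the expectation as an alternating product of multiplication by $\phi$ and the transition matrix of $\mathcal G$. Both are contractions in $L^2$. Replacing one transition matrix by the averaging operator changes the result by at most $m^{-3}$. Thus $H_\theta(\tilde\nu,\tilde\nu')$ is within $m^{-2}$ of $H_\theta(\mu,\mu')^m$.

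We have $|y^m-y'^m|\le m|y-y'|$ on the unit disk. So (10) gives, for $|\theta|\le a$,
$$\big|H_\theta(\tilde\nu,\tilde\nu')-e^{-(1+4\theta^2)r^2/8}\big|\le m^{-2}+Ca^3m^{-1/5}+Ca^8m^{-1}\le1/a.$$
The Cauchy measure in (8) has mass at most $1/(\pi a)$ outside $[-a,a]$. Consequently,
$$\sum\min(\lambda\tilde\nu,\tilde\nu')\ge\Omega_r(\lambda)-2\sqrt\lambda/a,\tag{11}$$
where $\Omega_r(\lambda)$ is the left side of (8) for $\mathcal N(0,1)$ and $\mathcal N(r,1)$.

**Obtaining (1):** By the Neyman–Pearson lemma,
$$\Omega_r(\lambda)=\min_{0\le p\le1}\big[\lambda(1-p)+\Phi(\Phi^{-1}(p)-r)\big].$$
This is nonincreasing and 1-Lipschitz in $r$, so $\Omega_r(\lambda)\ge\Omega_\rho(\lambda)-\rho a^{-1/20}$.

The lower bound in (1) is trivial unless $\nu_x(U)>\varepsilon$. In that case put
$$p=\nu_x(U)-\varepsilon/2\in[\varepsilon/2,1-\varepsilon/2],\qquad\lambda=e^{\rho\Phi^{-1}(p)-\rho^2/2}\ge\varepsilon^{16}.$$
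This $p$ attains the minimum defining $\Omega_\rho(\lambda)$. The point (7) is the same function of the walk and the atoms at both inputs. Hence $\nu_{x+\delta}(U)+\lambda(1-\nu_x(U))$ is at least the left side of (11). We conclude that
$$\nu_{x+\delta}(U)\ge\Phi(\Phi^{-1}(p)-\rho)+\frac{\lambda\varepsilon}2-\frac{2\sqrt\lambda}a-\rho a^{-1/20}\ge\Phi(\Phi^{-1}(p)-\rho),$$
where the last step holds for large $C_0$. This proves the lower bound. Applying it to the complement of $U$ proves the upper bound.

### A.2 Completeness

Each tree is irregular with probability at most $e^{-10a}\le m^{-2}/2$. By Hoeffding's inequality, (a) fails with probability at most $\alpha/4$.

The forms of the different trees are independent and have Frobenius norm at most $e^ad^3$. By a variance bound and McDiarmid's inequality, each of $\bar V$ and $\bar P$ is within Frobenius distance
$$e^ad^3\,\frac{1+\sqrt{2\ln(4/\alpha)}}{\sqrt M}\le\frac1a$$
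of its expectation, except with probability $\alpha/4$. Proposition 2 then gives (b). It also gives (c), because $\|J\|_F\ge1$ implies $\bar\lambda\le\lambda_0+1/a$, and orthogonal projection gives $\|\bar P-\bar\lambda J\|_F\le1/a$.

Finally, the walk repeats a vertex with probability at most $m^2(1/M+m^{-3})\le2/m$. Along a walk without repetitions the trees are independent. By Proposition 2, the point (7) is then within total variation distance $me^{-10a}$ of $\mathcal N(x,\sigma^2I)$. Thus $\mathbb E\nu_x(U)$ is within $\varepsilon/2$ of the Gaussian measure of $U$.

Changing one tree changes $\nu_x(U)$ by at most $m/M$. By McDiarmid's inequality, a deviation from the mean larger than $\varepsilon/2$ has probability at most $2e^{-\varepsilon^2M/(2m^2)}\le\alpha/4$. ∎

## Appendix B: Proof of Theorem 2

Let $\rho=\|\delta\|/\sigma<R_l^\varepsilon(q(x))/\sigma$. By monotonicity, the strict inequality in (2) holds at $\rho$ for some $t$. Its right side is at least $\varepsilon/k\ge\varepsilon^2$. Therefore
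$$\rho\le\Phi^{-1}(1-\varepsilon)+\Phi^{-1}(1-\varepsilon^2)\le4\sqrt{\ln(1/\varepsilon)},$$
and (1) applies.

Suppose that $k$ labels $i\ne l$ satisfy $q_i(x+\delta)\ge q_l(x+\delta)$. Let $S$ consist of the $t$ such labels with the smallest $q_i(x)$ among these $k$. Then $\sum_{i\in S}q_i(x)\le q_{[t]}(x)$. By (1),
$$t\,\Phi(\Phi^{-1}(q_l(x)-\varepsilon)-\rho)\le t\,q_l(x+\delta)\le\sum_{i\in S}q_i(x+\delta)\le\Phi(\Phi^{-1}(q_{[t]}(x)+\varepsilon)+\rho).$$
This contradicts the choice of $t$, so $l\in g_k(x+\delta)$.

Under the ranking condition, $\rho\le\Phi^{-1}(1-\varepsilon)$, so (1) applies again. For each $i\le k$, the lower bound for the label of rank $i$ exceeds the upper bound for every label ranked below it. The ordered list is therefore unchanged.

For part 2, apply completeness to the $c$ sets $f^{-1}(i)$. With probability at least $1-c\alpha$, the input is accepted and $|q_i-p_i|\le\varepsilon$ for all $i$. Each order statistic then moves by at most $\varepsilon$, so $q_{[t]}\le p_{[t]}+k\varepsilon$. The claim follows from (2). ∎

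## Appendix C: Proof of Proposition 1

In this appendix the seed is arbitrary.

**Lemma 1.** *At any input where no proper descendant of $v$ has aborted, $|Z_v|\le e^{3T}$. If $v$ is internal, of depth $j$, then every component of every $z\in Z_v$ satisfies $h_{v_i}(z_i)>\ln\tau_{j+1}$. In particular, every component is listed.*

*Proof.* At leaf $i$, a listed atom has $|\zeta-(Ox)_i|<\Lambda$. So the list contains at most one periodic copy of each point.

At an internal node, (3) and $N_{v_i}\ge1/4$ give $w_{v_i}\le1$. For $z\in Z_v$,
$$w_{v_i}(z_i)\ge\prod_{i'}w_{v_{i'}}(z_{i'})\ge e^{-810L-T-2}\ge8\tau_{j+1}.$$
The last step uses $\tau_{j+1}\le e^{-T-n^{0.7}/2}$. Since $\tau_{j+1}/N_{v_i}\le4\tau_{j+1}$, we obtain
$$w_{v_i}(z_i)\le2\,\frac{e^{h_{v_i}(z_i)}-\tau_{j+1}}{N_{v_i}}.$$
This proves the claim about components. For each child, the fractions on the right sum to 1. Hence $|Z_v|\le2^{64}e^{810L+T+2}\le e^{3T}$. ∎

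Fix a regular $x$. From now on, $Z_v$ denotes the list at $x$, and $\|\cdot\|_\infty$ is the maximum over that list.

**Freezing the lists:** Restrict every sum in (4) to these lists. For an internal node $v$, this defines a map $G_v$ that sends the children's vectors $h_{v_i}\in\mathbb R^{Z_{v_i}}$ to $h_v\in\mathbb R^{Z_v}$.

Consider the box in which each child's vector is within $10^{-3}$ of its value at $x$. By (5), on this box each normalizer $N$ is at least $0.9$. The gradient of $\ln N$ has $\ell_1$ norm $1+|Z|\tau/N\le1.01$. The second and third derivatives of $\ln N$ are bounded by $C$ as multilinear forms on $\ell_\infty$. Together with (3), this shows that on the box
$$\|G_v(h)-G_v(h')\|_\infty\le2.1\sum_i\|h_i-h_i'\|_\infty,\qquad\|G_v''\|,\|G_v'''\|\le C.\tag{12}$$
Also, the priority of any tuple of listed atoms stays within $64\cdot2.01\cdot10^{-3}<1$ of its value at $x$.

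**Defining $P$:** Compose these maps with the leaf formulas. Let $A_v,B_v\in\mathbb R^{Z_v}$ be the first and second derivatives of the resulting vector $h_v$ at $x$ in direction $u$. They are respectively linear and quadratic in $u$, and the chain rule computes their coefficients in polynomial time. Define $e_v\ge0$ and $P$ by
$$e_v^4=\sum_{z\in Z_v}\big(A_v(z)^4+B_v(z)^2\big)+\begin{cases}\Lambda^4(Ou)_i^4&\text{if }v\text{ is leaf }i,\\0&\text{otherwise,}\end{cases}\qquad P(u)=\sum_v16^{\operatorname{depth}(v)}e_v^4.$$
We have $\|A_v\|_\infty\le e_v$, $\|B_v\|_\infty\le e_v^2$ and $e_v\le P(u)^{1/4}$. Hölder's inequality gives
$$\sum_{\operatorname{depth}(v)=j}e_v^3\le64^{j/4}\big(16^{-j}P(u)\big)^{3/4}=2^{-3j/2}P(u)^{3/4}.\tag{13}$$

**Lemma 2.** *There is an absolute $c_0>0$ such that the following hold whenever $P(u)\le c_0$. The tree does not abort at $y=x+u$. Every atom $z\notin Z_v$ has $h_v(z)=\ln\tau$ at $y$. The remainders $r_v=\|h_v|_y-h_v|_x-A_v-B_v/2\|_\infty$ satisfy*
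$$\sum_{\operatorname{depth}(v)=j}r_v\le C\,2^{-3j/2}P(u)^{3/4}.\tag{14}$$

*Proof.* We use induction from the leaves to the root. For small $c_0$, inequality (14) at a given depth implies $\|h_v|_y-h_v|_x\|_\infty\le10^{-3}$ there. It follows that $N_v\ge0.9$ at $y$, so those nodes do not abort.

Consider leaf $i$. An atom with $h_v>\ln\tau$ at $y$ has priority above $-T-1$ there, and $|\zeta-(Oy)_i|<\Lambda$. Its priority at $x$ differs by at most $\Lambda|(Ou)_i|+(Ou)_i^2/2<1$, so it belongs to $Z_v$. The third derivative of $h_v(z)$ in the $i$th rotated coordinate is at most $C\Lambda^3$ in absolute value. Hence $r_v\le Ce_v^3$, and (13) gives (14).

Now let $v$ be internal. By induction, the children's vectors at $y$ lie in the box, and their normalizers equal the frozen sums. Suppose that $h_v(z)>\ln\tau$ at $y$. Lemma 1 at $y$ and the induction hypothesis show that the components of $z$ are listed at $x$. The priority of $z$ moves by less than 1, so $z\in Z_v$.

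On $Z_v$, the vector $h_v|_y$ is the image under $G_v$ of the children's vectors. Replace each of those vectors by $h_{v_i}|_x+A_{v_i}+B_{v_i}/2$, which also lies in the box. By (12), the image changes by at most $2.1\sum_ir_{v_i}$.

The chain rule gives $A_v=G_v'A$ and $B_v=G_v'B+G_v''(A,A)$, where $A,B$ collect the children's derivatives. By Taylor's theorem, the new image is within $C\sum_ie_{v_i}^3$ of $h_v|_x+A_v+B_v/2$. Thus
$$r_v\le2.1\sum_ir_{v_i}+C\sum_ie_{v_i}^3.$$
Sum this over the nodes of depth $j$ and use (13). Since $2.1<2^{3/2}$, we get (14) with a constant independent of the depth and of $c_0$. ∎

**Proof of (6):** Work at the root. Put $\beta(h)=(e^{h/4}-\tau^{1/4})^2$ coordinatewise, and $\Psi(h)=\beta(h)/\|\beta(h)\|$. Then $\sqrt{Q_x}=\Psi(h|_x)$. By Bernoulli's inequality, Hölder's inequality and (5), at $x$ we have
$$\|\beta\|^2\ge\sum_Ze^h-4(|Z|\tau)^{1/4}\Big(\sum_Ze^h\Big)^{3/4}\ge(1-5a^{-1/2})\sum_Ze^h.$$

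On the support of $Q_x$, define
$$\tilde s=\frac{e^{h/4}}{e^{h/4}-\tau^{1/4}}\,A_{\rm root},\qquad s_u=\tilde s-\mathbb E_{Q_x}\tilde s.$$
Since $\beta'$ vanishes wherever $\beta$ does, differentiation gives $\Psi'A_{\rm root}=\sqrt{Q_x}\,s_u/2$. For $i=2,4$,
$$\mathbb E_{Q_x}\tilde s^{\,i}\le(1+6a^{-1/2})\,\frac{\sum_Ze^hA_{\rm root}^i}{\sum_Ze^h}.\tag{15}$$
In particular, $\mathbb E_{Q_x}s_u^4\le CP(u)$.

If $P(u)>c_0$, the left side of (6) is at most $C(1+P(u))\le CP(u)$, whatever the tree does at $x+u$.

If $P(u)\le c_0$, Lemma 2 gives $\sqrt{Q_{x+u}}=\Psi(h|_x+\Delta)$, where
$$\|\Delta\|_\infty\le CP(u)^{1/4},\qquad\|\Delta-A_{\rm root}\|_\infty\le CP(u)^{1/2}.$$
On the segment from $h|_x$ to $h|_x+\Delta$ we have $\|\beta\|\ge1/2$ and $|\beta'|,|\beta''|\le Ce^{h/2}$. So the first two derivatives of $\Psi$, as a map from $\ell_\infty$ to $\ell_2$, are bounded by $C$. Taylor's theorem now proves (6).

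**Frobenius norms:** Differentiate in the rotated coordinates. At any node, at most one child depends on a given coordinate. So (12) gives, by induction,
$$\|\partial_ih_v\|_\infty\le C\Lambda\,2.1^{D-j},\qquad\|\partial_i\partial_{i'}h_v\|_\infty\le C\Lambda^2\,2.1^{2(D-j)}.$$
A node of depth $j$ depends on $64^{-j}d$ coordinates, and $2.1^{4D}\le d^{0.72}$. Therefore
$$\|P\|_F\le C\sum_j16^j\,64^j\,(64^{-j}d)^2\,e^{3T_D}\Lambda^4d^{0.72}\le Ce^{7T_D}d^{2.72}\le e^ad^3,$$
using $T_D\le(a+D)/100$. By (15), the positive semidefinite form $V$ has trace at most $C\Lambda^2d^{1.36}\le e^ad^3$. ∎

## Appendix D: Proof of Proposition 2

Fix $x$. At a node satisfying (5), let
$$\mu_v=\sum_{z\in Z_v}w_v(z)\in[1,1+2\gamma],\qquad\pi_v=w_v/\mu_v.$$
We write $\langle\cdot\rangle$ for the mean under the probability vector $\pi_v$ on $Z_v$.

Put $\psi(t)=e^{F(t)+10L-t}$ for $t>-T-2$, and $\psi=0$ elsewhere. It equals $\varphi_W$ on $[-T+1,2L-1]$. It is at most $e^2\varphi_W(T-1)$ to the left of this interval, and at most $e^{2L-t}\varphi_W(2L-1)$ to the right. Since $L^2/W=n^{0.1}$, and $F'(t)=1-t/W$ on $[-L,L]$, we get
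$$\int_{|t|>L}(\psi+\varphi_W)\le\frac\gamma4,\qquad\tau\int_{-T-2}^\infty e^{10L-t}dt\le\frac\gamma4,\qquad\int\psi\,F'^2\le1+\frac1W+\gamma.\tag{16}$$

**Ideal leaves:** Condition on $O$. Describe a listed atom of leaf $i$ by its priority $t$ and its offset $g=\zeta-(Ox)_i$. Before the rule that discards overfull leaves is applied, these pairs form a Poisson process with intensity
$$e^{10L-t}\,dt\ \varphi_1(g)\,dg\qquad\text{on }\{t>-T-2\},$$
restricted to $t+g^2/2\le\Lambda^2/2-T-2$. An *ideal leaf* is this process with neither the restriction nor the discarding rule. Its offsets are independent standard Gaussians, independent of its priorities.

The restriction removes intensity at most $3e^{10L+T+2-\Lambda^2/4}\le e^{-\Lambda}$. A period has at most $e^{2.5T}$ points in expectation, so it is overfull with probability at most $e^{-\Lambda}$. We can therefore couple the actual list to be a subset of the ideal one, and equal to it except with probability $2e^{-\Lambda}$.

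**Lemma 3.** *Condition on $O$ and on the subtrees of the children of $v$, and assume that these are regular. Let $\bar{\mathbb E}$ denote expectation under $\bigotimes_i\pi_{v_i}$. For nonnegative functions $\phi$ and $X$,*
$$\mathbb E\sum_{z\in Z_v}\phi(t_v(z))X(z)\le(1+200\gamma)\,\bar{\mathbb E}X\int_{-T-2}^\infty\phi(t)e^{10L-t}dt.$$
*If $X=1$ and $\phi$ is supported in $[-L,L]$, the reverse inequality holds with the factor $1-200\gamma$. At a leaf, the upper bound holds with $X$ a function of the offset and $\bar{\mathbb E}$ the standard Gaussian expectation. At an ideal leaf, both bounds hold.*

*Proof.* The statements for leaves follow from the intensity above.

At an internal node, only tuples of listed atoms matter, by Lemma 1. There are at most $K$ of them, and their encodings are distinct, so their hash values are independent. Write $w(z)=\prod_iw_{v_i}(z_i)$. The priority of $z$ has density
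$$\frac{w(z)\,e^{10L-t}}{1-e^{-800L}}\qquad\text{on }\ [10L+\ln w(z),\ 810L+\ln w(z)].$$
The upper bound follows from $\prod_i\mu_{v_i}\le(1+2\gamma)^{64}$.

For the lower bound, keep only the tuples whose components have priorities in $[-L_{j+1},L_{j+1}]$. By (5), their total weight is at least $(1-2\gamma)^{64}$. Each component has $\ln w_{v_i}(z_i)\in[-12L,-8L]$, so the interval above contains $[-L,L]$. ∎

**Regularity and the Gaussian marginal:** Consider the *ideal tree*, which has ideal leaves and fully independent hash values. By the independence just noted, it can be coupled to agree with the actual tree at $x$ whenever all the leaves agree.

Condition on regular subtrees below a node $v$ of the ideal tree. By Lemma 3 and (16), the mean of $N_v$ is within $202\gamma$ of 1. The other two sums in (5) have means at most $\gamma/2$. Each of the three is a sum of independent terms, or a Poisson sum, with terms in $[0,e^{-8L}]$. By Bernstein's inequality, (5) fails at $v$ with probability at most
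$$6\exp(-\gamma^2e^{8L}/20)\le e^{-20n}.$$
The probability that the ideal tree is irregular or that the coupling fails is thus at most
$$\sum_j64^je^{-20(a+j)}+2de^{-\Lambda}\le e^{-10a}.$$
This proves part 1.

In the ideal tree, all weights and the event of aborting depend only on the leaf priorities and hash values. They are independent of the offsets. Given that the tree does not abort, a sampled atom therefore has independent standard Gaussian offsets, and its location has law $\mathcal N(x,I)$. This proves part 2.

**Second moments:** Let $\|u\|=1$, and let $u_v$ be the restriction of $Ou$ to the leaves below $v$. Let $I_v$ be the indicator that (5) holds throughout the subtree of $v$. Using dots for derivatives in direction $u$, we have
$$A_v=F'(t_v)\,\dot t_v,\qquad B_v=F'(t_v)\,\ddot t_v+F''(t_v)\,\dot t_v^{\,2}.$$
At a leaf, $\dot t_v=g\,u_v$ and $\ddot t_v=-u_v^2$. At an internal node, indexing the children by $i$,
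$$\dot t_v=\sum_i\big(A_i-\mu_i\langle A_i\rangle\big),\qquad\ddot t_v=\sum_i\big(B_i-\mu_i\langle B_i\rangle-\mu_i\langle A_i^2\rangle+\mu_i^2\langle A_i\rangle^2\big).\tag{17}$$
Neither expression depends on the hash at $v$, so both may be used in the function $X$ of Lemma 3.

Write
$$A_i-\mu_i\langle A_i\rangle=(A_i-\langle A_i\rangle)+(1-\mu_i)\langle A_i\rangle.\tag{18}$$
Under $\bar{\mathbb E}$, the first terms are independent and centered. Also $|1-\mu_i|\le2\gamma$. Hence
$$\bar{\mathbb E}\,\dot t_v^{\,2}\le(1+16\gamma)^2\sum_i\langle A_i^2\rangle.$$
When $I_v=1$, we have $\pi_v\le(1+400\gamma)e^{h_v}$. Apply Lemma 3 with $\phi=e^FF'^2$ and use (16). Each level contributes a factor of at most $1+1/W+C\gamma\le1+2/W$. By induction,
$$\mathbb E\big[I_v\langle A_v^2\rangle\,\big|\,O\big]\le\kappa\|u_v\|^2,\qquad\kappa=\prod_{j\ge0}\Big(1+\frac2{W_j}\Big)\le1+Ca^{-0.1}.\tag{19}$$
At the root, (19) and (15) give the bound on $\mathbb EV(u)$.

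**Higher moments:** Now average over $O$ as well. Let $\mathsf a_j$ and $\mathsf b_j$ be the maxima, over nodes of depth $j$, of $(\mathbb EI_v\langle A_v^4\rangle)^{1/4}$ and $(\mathbb EI_v\langle B_v^2\rangle)^{1/2}$. Since $Ou$ is uniform on the sphere, $\mathbb E\|u_v\|^4\le3\cdot64^{-2j}$. Lemma 3 at the leaves gives $\mathsf a_D\le C\,8^{-D}$ and $\mathsf b_D\le C\,64^{-D}$.

For the centered terms in (18),
$$\bar{\mathbb E}\Big(\sum_i(A_i-\langle A_i\rangle)\Big)^4\le16\sum_i\langle A_i^4\rangle+3\sum_{i\ne i'}\langle A_i^2\rangle\langle A_{i'}^2\rangle.$$
Multiply by $\prod_iI_{v_i}$ and take expectations. Different subtrees are independent given $O$. So by (19) the result is at most $1024\,\mathsf a_{j+1}^4+C\,64^{-2j}$.

By Lemma 3 and (3), passing from the $L^4$ norm of $\dot t_v$ to that of $A_v$ costs a factor of at most $1.02$. Therefore
$$\mathsf a_j\le1.02\,(1024^{1/4}+128\gamma)\,\mathsf a_{j+1}+C\,8^{-j}\le6\,\mathsf a_{j+1}+C\,8^{-j}.$$
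It follows that $\mathsf a_j\le C\,8^{-j}$, and the same bound holds for the $L^4$ norm of $\dot t_v$.

Apply the decomposition (18) to the $B_i$ in (17). The 64 centered terms are orthogonal. All terms quadratic in $A_i$ or $\dot t_v$ have $L^2$ norm at most $C\,64^{-j}$. Thus
$$\mathsf b_j\le1.02\,(8+128\gamma)\,\mathsf b_{j+1}+C\,64^{-j}\le9\,\mathsf b_{j+1}+C\,64^{-j},$$
which gives $\mathsf b_j\le C\,64^{-j}$.

**Bounding $\mathbb EP$:** At a regular node, every listed atom has $\pi_v(z)\ge\tau/2\ge e^{-2T}$. Hence $\mathbb EI_ve_v^4\le Ce^{4T_j}64^{-2j}$, including the extra term at a leaf. Since $T_j\le(a+j)/100$,
$$\mathbb EP(u)\le C\sum_{j\ge0}16^j\,64^j\,64^{-2j}e^{4T_j}\le Ce^{a/25}\sum_{j\ge0}\big(e^{1/25}/4\big)^j\le e^a.$$

The leaf processes are translation invariant. So the law of $P$, written in the rotated coordinates, does not depend on $Ox$. Since $O$ is uniform, $\mathbb EP$ is a rotation-invariant quartic form. It therefore equals $\lambda_0\|u\|^4$ with $\lambda_0\le e^a$, which completes part 3. ∎
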